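\documentclass[12pt, a4paper, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mincut}{\operatorname{mincut}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\#\mathsf{P}_1}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\ModEXP}{\mathsf{Mod}_p\mathsf{EXP}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
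\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}

\title[Computational universality of entanglement spectra]{Entanglement spectra of random tensor networks\\ are computationally universal modulo odd primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At large bond dimension, the entanglement spectrum of a Gaussian random tensor network on a fixed graph is given by a \emph{graph-dependent measure}, whose moments count order morphisms from the min-cut partial order to non-crossing partitions. Free and classical convolutions compute this measure for series-parallel graphs, and Hu and Nechita asked how to go beyond that case. We prove that general graphs are \emph{computationally universal modulo odd primes}. For every odd prime $p$, every counting function in $\PP$ agrees modulo $p$ with a polynomially spaced subsequence of the moments of a single network, with equal bond dimensions and at most three legs per tensor. As a consequence, the moment series of some networks satisfy no algebraic differential equation, and the $n$-th moment of one fixed network cannot be computed in time polynomial in $n$ unless $\ModEXP=\EXP$. Both obstructions carry over to the finite correction to the von Neumann entropy, as a function of the small relative dimension of one added leg; the second then concerns evaluation to arbitrary precision. We also show that it is undecidable whether all moments of order at least two of a given network are divisible by $p$.
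\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Much of what is known exactly about the entanglement of random quantum states comes from counting planar diagrams. For a single Gaussian tensor the count gives the Catalan numbers, hence the Marchenko-Pastur law and the leading terms of Page's formula for the entropy \cite{Pag93}. For a chain of tensors it gives the Fuss-Catalan numbers. In both cases, free probability turns the count into an equation which can be solved \cite{NS06}.

Random tensor networks \cite{Hay16} pose the same problem on an arbitrary graph. When the bond dimension $D$ is large, the entanglement entropy is the size of a min-cut times $\log D$, minus a finite correction. The correction is determined by a limiting spectral measure which depends on the graph \cite{Has17, FLN24}. Fitter, Loulidi and Nechita \cite{FLN24} and Hu and Nechita \cite{HN25} showed that the $n$-th moment of this measure is the number of order morphisms from a poset, which records how the min-cuts are nested, to the lattice of non-crossing partitions of $n$ points. For series-parallel graphs, they computed the measure by a recursion involving free and classical convolutions. For general graphs, Xu, Fu, Qiao and Tao \cite{Xu26} recently compared the network with a circuit of overlapping Ginibre gates, and proved that the rescaled largest eigenvalue converges to the edge of the measure.

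The question left open in \cite[Section 4.3]{HN25} is how to extend the series-parallel construction to all graphs. The measure always exists, and one may hope that a few more convolutions, functional equations or special functions would suffice to compute it. We show that there is a fundamental obstacle. Although every tensor is completely random, the graph alone can be programmed, and the successive moments of one fixed network can follow the computations of any Turing machine.

Unless stated otherwise, all tensors are independent and complex Gaussian, all edges have the same dimension $D$, and $D\to\infty$ with the graph fixed. We write $\mu_G$ for the measure of a network $G$, $m_n(G)$ for its moments, and $\psi_G(z)=\sum_{n\geq1}m_n(G)z^n$ for its moment series. The moments are positive integers, and the finite correction to the R\'enyi entropy of order $n\geq 2$ is $\frac{1}{n-1}\log m_n(G)$. The letter $p$ always denotes an odd prime. Valiant's class $\PP$ \cite{Val79} consists of the functions $f$ such that $f(k)$ is the number of accepting computations of a nondeterministic Turing machine which receives $k\geq1$ in unary and runs in time polynomial in $k$.

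Our main result is that every such function is the moment sequence of a network, up to reduction modulo $p$ and a polynomial change of index.

\begin{theorem*}[Informal]
For every odd prime $p$ and every $f\in\PP$, there are a network $G$, with at most three legs per tensor, and an integer $d\geq1$ such that
\begin{equation*}
\psi_G(z)\equiv z+\sum_{k\geq1}f(k)\,z^{(p^2+p)k^d+p^2+1}\pmod p .
\end{equation*}
For $p=3$, this reads $m_{12k^d+10}(G)\equiv f(k)\pmod 3$.
\end{theorem*}

The class $\PP$ is the right one, since it contains every moment sequence $n\mapsto m_n(G)$. For series-parallel graphs, in contrast, the moments modulo $p$ are produced by a finite automaton (Proposition~\ref{prop:sp}). Our second theorem draws the consequences for the graph-dependent measure. The class $\ModEXP\supseteq\EXP$ which appears in it is the exponential-time class defined by counting modulo $p$.

\begin{theorem*}[Informal]
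\leavevmode
\begin{enumerate}
\item There is a network whose moment series satisfies no algebraic differential equation. This remains true if any prescribed finite list of power series, with their derivatives, is allowed in the coefficients.
\item There is a fixed network for which $m_n(G)$ cannot be computed in time polynomial in $n$, unless $\ModEXP=\EXP$.
\item No algorithm decides, given $G$, whether $p$ divides $m_n(G)$ for all $n\geq2$.
\end{enumerate}
\end{theorem*}

The last theorem concerns the von Neumann entropy. Contract one boundary region of $G$ with a further Gaussian tensor, which has one open leg of dimension about $rD^{\mincut(G)}$. The finite correction to the entropy is then a function $\Delta_G(r)$, which we call the Page curve of $G$. For a single edge it is Page's correction $r/2$.

\begin{theorem*}[Informal]
The Page curve is analytic at $r=0$. There is a network whose Page curve satisfies no algebraic differential equation there. Unless $\ModEXP=\EXP$, there is a network whose Page curve cannot be evaluated at small rational $r$ in time polynomial in the length of $r$ and the number of digits required.
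\end{theorem*}

These statements are about exact formulas and high precision, and they do not prevent numerical estimates. The graphs that we construct are very large, and we claim nothing about any particular small graph.

The closest earlier results are of two kinds. When the graph is part of the input, computing $m_2(G)$ amounts to counting min-cuts, which is $\#\mathsf{P}$-complete \cite{PB83}. This leaves open the possibility that each fixed graph has an explicit solution. Garrabrant and Pak simulated computations by the parities of fixed counting sequences, for pattern-avoiding permutations \cite{GP15} and for walks on a product of two free groups \cite{GP17}. We owe to them the strategy of simulating modulo a prime, and the idea that lacunary residues rule out differential equations; see \cite{Pak18}. In their work the machine is written into a set of patterns or of generators. Here we can only impose inequalities between non-crossing partitions, and such constraints always have many degenerate solutions. The new ingredient is a poset made of two chains which cancels the unwanted solutions modulo $p$, simultaneously for all $n$. Cancellation gadgets for a fixed target are a standard tool in modular counting \cite{FJ15}.

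In Section~\ref{sec:networks} we recall the moment formula and treat series-parallel graphs. Section~\ref{sec:modp} shows that, modulo $p$, order morphisms can express meets, joins and local constraints on blocks. In Section~\ref{sec:simulation} we use these constraints to encode Turing machines, and we prove the main theorem. Section~\ref{sec:measures} contains the applications to the measure and to the entropy. The facts about non-crossing partitions that we use are gathered in Appendix~\ref{app:nc}.

\section{Random tensor networks}
\label{sec:networks}

In this section we reduce the study of networks to that of finite posets, and we record what the series-parallel recursion implies about the moments. We write $\NC(n)$ for the lattice of non-crossing partitions of $\{1,\dots,n\}$, viewed as a subset of the symmetric group $\mathcal{S}_n$. Its least and greatest elements are $0=\mathrm{id}$ and $1=\gamma=(1\cdots n)$. The Cayley length of a permutation is denoted by $|\cdot|$.

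\subsection{Order morphisms}

A \emph{network} is a finite connected multigraph $G$ with two terminals $A$ and $B$. Each edge $e$ has a dimension $D_e$. At each other vertex we place an independent standard complex Gaussian tensor, with one leg per incident edge. Contracting these tensors gives a vector whose open legs are the edges at $A$ and at $B$. Let $\tilde\rho$ be its reduced matrix on $B$, normalized so that $\E\Tr\tilde\rho=1$. Wick's formula gives
\begin{equation}
\label{eq:wick}
\E\Tr\tilde\rho^{\,n}=\sum_{\beta}\prod_{e_{xy}\in E(G)}D_{e_{xy}}^{-|\beta_x^{-1}\beta_y|},
\end{equation}
where $\beta:V(G)\to\mathcal{S}_n$ satisfies $\beta_A=\mathrm{id}$ and $\beta_B=\gamma$.

\begin{definition}
For finite posets $P$ and $L$, let $\Ord(P,L)$ be the set of maps $\beta:P\to L$ such that $u\leq v$ implies $\beta_u\leq\beta_v$. We put $m_n(P)\coloneqq|\Ord(P,\NC(n))|$.
\end{definition}

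Suppose that $D_e\sim r_eD^{c_e}$, and regard $c_e>0$ as a capacity. Write $x\leq y$ if every min-cut which has $y$ on the side of $A$ also has $x$ on that side. Let $P_G$ be the poset obtained by identifying equivalent vertices and deleting the classes of $A$ and $B$.

\begin{theorem}[{\cite[Section 3.4]{HN25}}]
\label{thm:HN}
For every $n\geq1$,
\begin{equation*}
\lim_{D\to\infty}D^{(n-1)\mincut(G)}\,\E\Tr\tilde\rho^{\,n}=\sum_{\beta\in\Ord(P_G,\NC(n))}\ \prod_{e_{xy}\in E(G)}r_{e_{xy}}^{-|\beta_x^{-1}\beta_y|},
\end{equation*}
where $\beta$ is extended by $\mathrm{id}$ and $\gamma$ on the two deleted classes.
\end{theorem}

When all edges have dimension $D$, the limit is $m_n(G)=m_n(P_G)\leq4^{n|P_G|}$. These numbers are the moments of a compactly supported probability measure $\mu_G$ on $[0,\infty)$ \cite[Theorem 5.14]{FLN24}. It was observed in \cite[Section 2.4]{HN25} that every poset arises from suitable capacities. We need a version with equal dimensions and bounded degree.

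\begin{lemma}
\label{lem:realize}
For every finite poset $P$ there is a network $G$, with equal bond dimensions and at most three legs per tensor, such that $m_n(G)=m_n(P)$ for all $n$.
\end{lemma}

\begin{proof}
Adjoin a least element $\hat0$ to $P$. For each pair $u\leq v$ in the enlarged poset, including $u=v$, take a path from $A$ to $B$ with three new inner vertices, labelled $\hat0,u,v$ in this order. For each label, join the vertices bearing it by a tree of maximum degree three, whose leaves are these vertices and whose other vertices are new. Include $A$ among the leaves of the tree for $\hat0$. The number of paths is $\mincut(G)$.

By the triangle inequality, each path contributes at least $n-1$ to the exponent of $D^{-1}$ in \eqref{eq:wick}. The exponent equals $(n-1)\mincut(G)$ exactly when $\beta$ is constant on each tree and is a non-decreasing sequence in $\NC(n)$ along each path. Such maps $\beta$ are the elements of $\Ord(P,\NC(n))$.
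\end{proof}

\subsection{Series-parallel graphs}

With equal bond dimensions, the recursion of \cite{FLN24, HN25} builds $\mu_G$ from $\delta_1$ and the Marchenko-Pastur law $\pi_1$, using the classical multiplicative convolution $\ast$ and the free multiplicative convolution $\boxtimes$.

A sequence in $\mathbb{F}_p$ is \emph{automatic} if a finite automaton computes its $n$-th term from the digits of $n$ in base $p$. By Christol's theorem, this holds if and only if its generating series is algebraic over $\mathbb{F}_p(z)$. Termwise products of automatic sequences are automatic, and so are their subsequences along arithmetic progressions \cite{AS03}.

\begin{definition}
Let $\mathcal{A}_p$ be the class of compactly supported probability measures on $[0,\infty)$ of mean one, whose moments are integers and form an automatic sequence modulo $p$.
\end{definition}

\begin{proposition}
\label{prop:sp}
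The class $\mathcal{A}_p$ contains $\delta_1$ and $\pi_1$ and is closed under $\ast$ and $\boxtimes$. For a fixed measure built from $\delta_1$ and $\pi_1$ by these operations, the $n$-th moment can be computed in time polynomial in $n$.
\end{proposition}

\begin{proof}
Given a moment series $\psi\in z+z^2\mathbb{Z}[[z]]$, define $F\in1+w\mathbb{Z}[[w]]$ by
\begin{equation}
\label{eq:F}
\psi(z)=zF(\psi(z)).
\end{equation}
The series $\psi$ and $w/F(w)$ are inverse to each other under composition. Hence $\psi$ is algebraic modulo $p$ if and only if $F$ is. We have $F_{\delta_1}=1+w$ and $F_{\pi_1}=(1+w)^2$. The $S$-transform is $(1+w)/F(w)$, so $F_{\mu\boxtimes\nu}=F_\mu F_\nu/(1+w)$ \cite[Lecture 18]{NS06}. Finally, $\ast$ multiplies moments termwise. This proves the first claim. For the second, all these operations on truncated integer power series take polynomial time.
\end{proof}

\section{Order morphisms modulo a prime}
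\label{sec:modp}

This section studies which conditions on non-crossing partitions can be imposed by inequalities, when solutions are counted modulo $p$. All congruences are modulo $p$.

\subsection{Definable relations}

We begin with the poset which produces all of our cancellations.

\begin{lemma}
\label{lem:chains}
Let $s>1$ be a power of $p$ and let $\ell\geq1$. Let $Z_{s,\ell}$ be the disjoint union of a chain with $s-1$ elements and a chain with $s^\ell(s-1)$ elements. Then
\begin{equation*}
m_k(Z_{s,\ell})\equiv\begin{cases}1&\text{if $k=1+s+\dots+s^{i-1}$ for some $1\leq i\leq\ell$,}\\0&\text{otherwise.}\end{cases}
\end{equation*}
\end{lemma}

\begin{proof}
The number $m_k(Z_{s,\ell})$ is the product of the numbers \eqref{eq:fuss} for the two chains. The moment series of the first chain satisfies
\begin{equation*}
\psi(z)=z(1+\psi(z))^s\equiv z+z\psi(z^s).
\end{equation*}
Hence $\psi\equiv\sum_{i\geq1}z^{k_i}$ with $k_i=1+s+\dots+s^{i-1}$.

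It remains to evaluate the second factor at $k=k_i$. Put $j=s^\ell(s-1)$, so that $jk=s^\ell(s^i-1)$. Since $jk+1\equiv1$, this factor is congruent to $\binom{k+jk}{k}$. If $i\leq\ell$, then $k<s^\ell$ and $s^\ell$ divides $jk$, so Lucas' theorem gives the value $1$. If $i>\ell$, then the base-$p$ digits of $k$ and $jk$ at the place $s^\ell$ are $1$ and $p-1$. Their addition has a carry, so Kummer's theorem gives the value $0$.
\end{proof}

We use two cases. The moments of $Z_{p,1}$ are nonzero modulo $p$ only at $k=1$, and those of $Z_{s,2}$ only at $k=1$ and $k=s+1$.

\begin{definition}
A \emph{system} is a finite list of inequalities between the constants $0$ and $1$, some parameters $x=(x_1,\dots,x_t)$ and some auxiliary variables. A \emph{relation} $\mathcal{R}$ is a family of subsets $\mathcal{R}_n\subseteq\NC(n)^t$, $n\geq1$. It is \emph{definable} if there is one system with the following property: for all $n$ and all $x\in\NC(n)^t$, the number of values in $\NC(n)$ of the auxiliary variables which satisfy the system is congruent to $1$ if $x\in\mathcal{R}_n$, and to $0$ otherwise.
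\end{definition}

\begin{lemma}
\label{lem:closure}
\leavevmode
\begin{enumerate}
\item A finite conjunction of definable relations is definable.
\item If $\mathcal{R}(x,y)$ is definable, then so is the relation ``the number of tuples $y$ satisfying $\mathcal{R}(x,y)$ is not divisible by $p$''.
\item If $\mathcal{R}$ is definable, there is a finite poset $P$ with $m_n(P)\equiv|\mathcal{R}_n|$ for all $n\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take the union of the systems, with disjoint auxiliary variables. For (2), make $y$ auxiliary, take $p-1$ copies of the system which share only $x$, and apply Fermat's little theorem.

For (3), consider the preorder on all the symbols of the system generated by its inequalities and by $0\leq u\leq1$ for every symbol $u$. If $1\leq0$ in this preorder, then $\mathcal{R}_n$ is empty for $n\geq2$, and we take $P=Z_{p,1}$. Otherwise, let $P$ be the quotient poset with the classes of $0$ and $1$ deleted. Then $m_n(P)$ is the total number of solutions of the system, which is congruent to $|\mathcal{R}_n|$.
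\end{proof}

\subsection{Lattice operations}

An interval $[a,b]$ of $\NC(n)$ is isomorphic to a product of lattices $\NC(k_i)$, where the $k_i$ are the cycle lengths of $a^{-1}b$; see \eqref{eq:interval}. Therefore
\begin{equation}
\label{eq:mult}
|\Ord(Z,[a,b])|=\prod_im_{k_i}(Z)
\end{equation}
for every finite poset $Z$. We call the interval \emph{$q$-regular} if each $k_i$ is $1$ or $q$.

\begin{lemma}
\label{lem:lattice}
The following relations are definable:
\begin{enumerate}
\item any equation or inequality between two expressions built from variables, $0$, $1$, $\wedge$ and $\vee$;
\item ``$a\leq b$ and $[a,b]$ is $(s+1)$-regular'', where $s>1$ is a fixed power of $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
To define $z=x\wedge y$, impose $z\leq x$ and $z\leq y$, and add a copy of $Z_{p,1}$ whose elements all lie above $z$ and below both $x$ and $y$. When the first two inequalities hold, the number of solutions is $|\Ord(Z_{p,1},[z,x\wedge y])|$. By \eqref{eq:mult} and Lemma~\ref{lem:chains}, it is congruent to $1$ if the interval is a single point and to $0$ otherwise. Joins are defined dually. Introducing one auxiliary variable for each subexpression proves (1).

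For (2), impose $a\leq b$ and place a copy of $Z_{s,2}$ between $a$ and $b$.
\end{proof}

\subsection{Local patterns}

We now show that a single system can impose a prescribed condition inside every block of a partition, however many blocks there are. A set $\mathcal{P}\subseteq\NC(q)^t$ is \emph{symmetric} if it is invariant under simultaneous rotations and reflections of the $q$ points.

\begin{proposition}
\label{prop:local}
Let $q=s+1$, where $s>1$ is a power of $p$, and let $\mathcal{P}\subseteq\NC(q)^t$ be symmetric. The following relation on $(b,x_1,\dots,x_t)$ is definable: all $x_i$ are below $b$, every block of $b$ has size $1$ or $q$, and the restriction of $(x_1,\dots,x_t)$ to every block of size $q$ belongs to $\mathcal{P}$.
\end{proposition}

\begin{remark}
The first half of the proof is an instance of the classical order-polynomial completeness of finite simple atomistic lattices \cite{Wil77}. We give the short direct argument.
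\end{remark}

\begin{proof}
Let $L=\NC(q)$. A \emph{polynomial} is a function on $L^t$ built from the variables and from constants in $L$, using $\wedge$ and $\vee$. The atoms of $L$ are the transpositions $(ij)$, and each element of $L$ is determined by the atoms below it.

For an atom $\tau$, let $\chi_\tau(x)$ be the element $1$ of $L$ if $x\geq\tau$, and the element $0$ otherwise. We claim that $\chi_\tau$ is a polynomial. The value of $x\wedge\tau$ is $\tau$ if $x\geq\tau$, and $0$ otherwise. For distinct $i,j,k$, the polynomial $u\mapsto(u\vee(jk))\wedge(ik)$ sends $0$ to $0$ and $(ij)$ to $(ik)$. Composing such maps, we can replace $\tau$ by any prescribed atom while fixing $0$. The join of the results over all atoms is $\chi_\tau(x)$.

This has two consequences. First, an endomorphism of the lattice $L$ which fixes $0$ and $1$ is an automorphism. Indeed, if it identified $x\neq x'$, it would identify $\chi_\tau(x)$ with $\chi_\tau(x')$ for every $\tau$, and hence $0$ with $1$. Second, for $\xi\in L^t$ the inequality between polynomials
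\begin{equation}
\label{eq:exclude}
\bigwedge_{i}\ \bigwedge_{\tau\leq\xi_i}\chi_\tau(x_i)\ \leq\ \bigvee_{i}\ \bigvee_{\tau\nleq\xi_i}\chi_\tau(x_i)
\end{equation}
fails exactly when $x=\xi$.

We return to $\NC(n)$ and use Lemma~\ref{lem:lattice}. Require that $x_i\leq b$ and that $[0,b]$ be $q$-regular. Then $[0,b]=L^m$, where $m$ is the number of blocks of size $q$. Introduce variables $y_\lambda$, $\lambda\in L$, subject to
\begin{equation*}
y_0=0,\qquad y_1=b,\qquad y_{\lambda\wedge\lambda'}=y_\lambda\wedge y_{\lambda'},\qquad y_{\lambda\vee\lambda'}=y_\lambda\vee y_{\lambda'}.
\end{equation*}
A solution is a choice of one automorphism of $L$ for each of the $m$ blocks. By Lemma~\ref{lem:aut}, these automorphisms are the $2q$ rotations and reflections.

Finally, impose \eqref{eq:exclude} for every $\xi\notin\mathcal{P}$, with each constant $\lambda$ replaced by $y_\lambda$, an empty meet by $y_1$, and an empty join by $y_0$. On a block with automorphism $\phi$, these inequalities say that the restriction of $x$ lies in $\phi(\mathcal{P})=\mathcal{P}$. The number of tuples $y$ is thus $(2q)^m\equiv2^m$ when the relation holds, and $0$ when it fails. As $p$ is odd, Lemma~\ref{lem:closure}(2) completes the proof.
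\end{proof}

\section{Simulation of Turing machines}
\label{sec:simulation}

We encode computations in two steps. A computation is first written as a word which obeys a nearest-neighbour rule and a single global equality. The word is then laid out on a circle, where the equality is checked by a non-crossing matching.

\subsection{Balanced runs}

The first step is a counting version of the usual reduction to Post's correspondence problem.

\begin{definition}
A \emph{transducer} consists of a finite set $\mathcal{T}$, subsets of initial and of final elements, a relation ``$t'$ may follow $t$'' on $\mathcal{T}$, a finite alphabet $\Sigma$, and two maps $u,v:\mathcal{T}\to\Sigma\cup\{\varepsilon\}$, where $\varepsilon$ is the empty word. A \emph{run} of length $N\geq1$ is a sequence $t_1,\dots,t_N$ in which $t_1$ is initial, $t_N$ is final, and each $t_{i+1}$ may follow $t_i$. The run is \emph{balanced} if
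\begin{equation*}
u(t_1)\cdots u(t_N)=v(t_1)\cdots v(t_N).
\end{equation*}
We write $a_N$ for the number of balanced runs of length $N$.
\end{definition}

\begin{lemma}
\label{lem:turing}
For every $f\in\PP$ there are a transducer and an integer $d\geq 1$ prime to $p$ such that $\sum_{N\geq1}a_Nz^N=\sum_{k\geq1}f(k)z^{k^d}$. The same $d$ can be used for any finite family of functions.
\end{lemma}

\begin{proof}
Take a one-tape machine for $f$, in which distinct computations have distinct sequences of configurations. Choose $c$ prime to $p$ such that it uses at most $k^c$ cells for all $k\geq2$. Let $\mathsf{M}$ be the following machine, which works on a blank tape of $W\geq2$ cells with marked ends. It tests deterministically whether $W=k^c$ for an integer $k$, rejects if not, and otherwise simulates the given machine on the input $k$. After halting, it repeats its last configuration. Choose $e$ with $p\nmid e+1$, so large that all computations of $\mathsf{M}$ halt in fewer than $W^e$ steps. Put $d=c(e+1)$. Both $c$ and $e$ can be chosen in common for finitely many functions.

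Write a configuration as a word of length $W$ over a finite alphabet $\Sigma$, with its first and last letters marked. Include $e$ extra tracks carrying one token each, whose positions are the digits of a counter in base $W$. Write $C'\vdash C$ if the two words have equal length, $C$ is a successor of $C'$ for $\mathsf{M}$, and the counter has increased by one. A finite automaton can check this relation by reading the two words in parallel.

Consider the two-level words of the form
\begin{equation*}
\binom{C_0}{\ }\binom{C_1}{C'_0}\binom{C_2}{C'_1}\cdots\binom{C_H}{C'_{H-1}},
\end{equation*}
where $C_0$ is initial with counter zero, $C'_{i-1}\vdash C_i$ for all $i$, and $C_H$ is accepting with maximal counter. The last factor is written in a separate copy of the alphabet. We do not require different factors to have equal lengths, so these words form a regular language. Let $u$ read the upper entry of a letter, except that $u=\varepsilon$ on the last factor. Let $v$ read the lower entry, with $v=\varepsilon$ on the first factor.

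The two images of a word are $C_0\cdots C_{H-1}$ and $C'_0\cdots C'_{H-1}$. Because of the end marks, they agree exactly when $C_i=C'_i$ for all $i<H$. In that case all factors have the same length $W$, there are $W^e$ of them, and the word records an accepting computation of $\mathsf{M}$. So there are $f(k)$ such words of length $k^d$ for each $k\geq2$, and no others.

Let $\mathcal{T}$ be the set of transitions of a deterministic automaton for this language. Then runs correspond bijectively to its words. To account for $k=1$, add $f(1)$ elements which are both initial and final, have $u=v=\varepsilon$, and may neither follow nor be followed by anything.
\end{proof}

\subsection{Runs as non-crossing partitions}

The second step is the following proposition. Put
\begin{equation*}
\mathsf{n}(N)\coloneqq(p^2+p)N+p^2+1 .
\end{equation*}

\begin{proposition}
\label{prop:encode}
For every transducer there is a definable relation $\mathcal{R}$ such that, for $n\geq2$,
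\begin{equation*}
|\mathcal{R}_n|=\begin{cases}2n\,a_N&\text{if $n=\mathsf{n}(N)$ for some $N\geq1$,}\\0&\text{otherwise.}\end{cases}
\end{equation*}
\end{proposition}

\begin{proof}
Put $g=(p+1)/2$, $h=(p^2-p+2)/2$ and $q=p^2+1$. Then
\begin{equation*}
q=2h+(p-1)=h+gp,\qquad h\geq2g\geq g+2 .
\end{equation*}
The reader may keep in mind the case $p=3$, where $g=2$, $h=4$ and $q=10$.

\medskip\noindent\emph{Sites and patterns.}
A \emph{type} is a symbol $t^-$ or $t^+$ with $t\in\mathcal{T}$. Our variables are $\ba,\bb,\be$ and the \emph{data variables}
\begin{equation*}
\bc,\qquad\bx_\theta,\ \bx'_\theta\quad(\theta\text{ a type}),\qquad\bu_\sigma,\ \bv_\sigma\quad(\sigma\in\Sigma).
\end{equation*}
A \emph{site} of type $\theta$ is a set of $h$ points, numbered $1,\dots,h$, on which the data variables have the following non-singleton blocks and no others:
\begin{itemize}
\item the block $\{1,\dots,h\}$ of $\bc$, the block $\{1,2\}$ of $\bx_\theta$, and the block $\{2,3\}$ of $\bx'_\theta$;
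\item if $\theta=t^-$ and $u(t)\neq\varepsilon$, the block $\{1,\dots,g\}$ of $\bu_{u(t)}$, called an \emph{upper port};
\item if $\theta=t^-$ and $v(t)\neq\varepsilon$, the block $\{h-g+1,\dots,h\}$ of $\bv_{v(t)}$, called a \emph{lower port}.
\end{itemize}
A \emph{filler}, written $\circ$, is a point which is a singleton of every data variable.

We use two kinds of patterns on $q$ points. The \emph{joint} $J(\theta,\theta')$ consists of a site of type $\theta$, a site of type $\theta'$ whose points are primed, and $p-1$ fillers, in the cyclic order
\begin{equation*}
1\cdots g\ \ \underbrace{\circ\cdots\circ}_{p-1}\ \ 1'\cdots h'\ \ (g+1)\cdots h .
\end{equation*}
The \emph{cap} $K(\theta)$ consists of a site of type $\theta$ in the order $1,\dots,h$, with $p$ fillers inserted after each point of $I=\{1,\dots,g-1\}\cup\{g+1\}$. The set $I$ contains neither $g$ nor $h$. For $p=3$, the joint and the cap are
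\begin{equation*}
1\ 2\ {\circ}\ {\circ}\ 1'\ 2'\ 3'\ 4'\ 3\ 4\qquad\text{and}\qquad 1\ {\circ}\ {\circ}\ {\circ}\ 2\ 3\ {\circ}\ {\circ}\ {\circ}\ 4 .
\end{equation*}

Let $\Lambda$ be the cyclic permutation of the $q$ points of a pattern. In a joint, $\bc^{-1}\Lambda$ has one nontrivial cycle, which consists of the point $g$, the fillers and the point $h'$. In a cap, it has one nontrivial cycle for each $i\in I$, which consists of $i$ and the fillers after it. All these cycles have length $p+1$. Reflection does not change their lengths, since it replaces $\bc^{-1}\Lambda$ by $\bc\Lambda^{-1}$.

\medskip\noindent\emph{The relation.}
Let $\mathcal{R}$ be the conjunction of the following conditions, where patterns are understood up to rotation and reflection.
\begin{enumerate}
\item[(R1)] The data variables lie below $\ba$, and every non-singleton block of $\ba$ is a joint $J(t^-,t^+)$.
\item[(R2)] The data variables lie below $\bb$, and every non-singleton block of $\bb$ is a joint $J(t^+,t'^-)$ where $t'$ may follow $t$, or a cap $K(t^-)$ with $t$ initial, or a cap $K(t^+)$ with $t$ final.
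\item[(R3)] We have $\ba\vee\bb=1$, and the interval $[\bc,1]$ is $(p+1)$-regular.
\item[(R4)] All $\bu_\sigma$ and $\bv_\sigma$ lie below $\be$. Every non-singleton block of $\be$ is the disjoint union of a block of $\bu_\sigma$ and a block of $\bv_\sigma$, both of size $g$, for some $\sigma$.
\end{enumerate}
Conditions (R1) and (R2) are definable by Proposition~\ref{prop:local} with $s=p^2$, and (R4) by the same proposition with $s=p$. Condition (R3) is definable by Lemma~\ref{lem:lattice}.

\medskip\noindent\emph{The blocks determine the cyclic order.}
Take a solution of (R1)--(R3) with $n\geq2$. By \eqref{eq:interval},
\begin{equation*}
\bc^{-1}\gamma=(\bc^{-1}\ba)\vee(\bc^{-1}\bb).
\end{equation*}
Each nontrivial cycle of $\bc^{-1}\ba$ or of $\bc^{-1}\bb$ has length $p+1$. Its points lie in one cycle of $\bc^{-1}\gamma$, which has length at most $p+1$ by (R3). Both cycles are increasing, so they are equal. Moreover, a singleton of two partitions is a singleton of their join. Hence, for every point $i$,
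\begin{equation}
\label{eq:gamma}
\gamma(i)=\begin{cases}\ba(i)&\text{if }\ba(i)\neq\bc(i),\\ \bb(i)&\text{if }\bb(i)\neq\bc(i),\\ \bc(i)&\text{otherwise.}\end{cases}
\end{equation}

\medskip\noindent\emph{The sites form a path.}
Since $\ba\vee\bb=1$ and $n\geq2$, there is at least one site. The sites are the non-singleton blocks of $\bc$. The numbering of a site follows the circle in one of the two directions. Its type, its first point and this direction can be read from the variables $\bx_\theta,\bx'_\theta$, so they are the same in (R1) and in (R2).

Draw an arrow from the first to the second site of each joint, and let $\mathcal{C}$ be a connected component of the resulting graph. The two sites of a joint have the same direction. After reflecting the circle if necessary, we may thus assume that all sites of $\mathcal{C}$ are numbered in the direction of $\gamma$. Let $X$ be the union of the blocks of $\ba$ and $\bb$ which contain a site of $\mathcal{C}$. By \eqref{eq:gamma}, the set $X$ is invariant under $\gamma$. So $X$ contains every point, and $\mathcal{C}$ contains every site.

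On a site of type $t^-$, the permutation $\ba$ differs from $\bc$ only at the point $g$, and $\bb$ differs from $\bc$ only at $h$ or on $I$. On a site of type $t^+$, the same holds with $g$ and $h$ exchanged. Every nontrivial cycle of $\bc^{-1}\ba$ meets a site, so it is not a cycle of $\bc^{-1}\bb$. All these cycles are cycles of $\bc^{-1}\gamma$, and hence they are disjoint. In particular, each filler belongs to exactly one joint or cap.

Each site has at most one incoming and one outgoing arrow, so $\mathcal{C}$ is a directed path or a directed cycle. By \eqref{eq:gamma}, $\gamma$ sends the point $h$ of the second site of a joint to the point $g+1$ of the first. If $\mathcal{C}$ were a cycle, there would be no caps, and the points numbered $g+1,\dots,h$ in all the sites would form a proper $\gamma$-invariant set. This is impossible. So $\mathcal{C}$ is a path $S_1,\dots,S_{2N}$ with a cap at each end. By (R1) and (R2), its types are $t_1^-,t_1^+,\dots,t_N^-,t_N^+$ for a run $t_1,\dots,t_N$.

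Let $U_j$ consist of the points $1,\dots,g$ of $S_j$, and let $V_j$ consist of its other points. Formula \eqref{eq:gamma} shows that the circle reads
\begin{equation}
\label{eq:layout}
U_1\ U_2\ \cdots\ U_{2N}\ V_{2N}\ \cdots\ V_2\ V_1 ,
\end{equation}
with $p-1$ fillers between $U_j$ and $U_{j+1}$ for each $j<2N$, and with the fillers of the two caps inserted in $S_1$ and $S_{2N}$. Therefore
\begin{equation*}
n=2Nh+(2N-1)(p-1)+2gp=\mathsf{n}(N).
\end{equation*}

Conversely, lay out any run as in \eqref{eq:layout}. The sites are nested, and so are the non-singleton blocks of $\ba$ and those of $\bb$. All the partitions are thus non-crossing, and (R1) and (R2) hold. Formula \eqref{eq:gamma} holds by inspection. It shows that the nontrivial cycles of $\bc^{-1}\gamma$ are those of $\bc^{-1}\ba$ and $\bc^{-1}\bb$, which gives (R3). The solutions of (R1)--(R3) therefore correspond bijectively to the choices of a run, a position for the first point of $S_1$, and a direction. There are $2n$ of them for each run.

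\medskip\noindent\emph{The matching.}
The ports lie in pairwise disjoint arcs of the circle. By \eqref{eq:layout}, the upper ports occur in the order of the run, and the lower ports follow in the reverse order. Condition (R4) says that $\be$ matches the upper ports bijectively with lower ports carrying the same letter. Such a matching is non-crossing exactly when the $i$-th upper port of the run is matched with its $i$-th lower port, for every $i$. So there is one choice of $\be$ if the run is balanced, and none otherwise.
\end{proof}

\subsection{The universality theorem}

We can now prove our main result.

\begin{theorem}
\label{thm:main}
Let $p$ be an odd prime and let $f\in\PP$. There are a network $G$, with equal bond dimensions and at most three legs per tensor, and an integer $d\geq1$ prime to $p$ such that
\begin{equation*}
\psi_G(z)\equiv z+\sum_{k\geq1}f(k)\,z^{\mathsf{n}(k^d)}\pmod p .
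\end{equation*}
Both $G$ and $d$ can be computed from a machine for $f$ and a polynomial bound on its running time. The same $d$ can be used for any finite family of functions.
\end{theorem}

\begin{remark}
\label{rem:converse}
Conversely, $n\mapsto m_n(G)$ belongs to $\PP$ for every $G$, since an order morphism can be guessed and checked in time polynomial in $n$. The sequences of the form $k\mapsto m_{\mathsf{n}(k^d)}(G)\bmod p$ are therefore exactly the reductions of the functions in $\PP$.
\end{remark}

\begin{proof}
Apply Lemma~\ref{lem:turing} to $\frac{p+1}{2}f\in\PP$, and then Proposition~\ref{prop:encode}. Since $\mathsf{n}(N)\equiv1$, we get $|\mathcal{R}_n|=n(p+1)f(k)\equiv f(k)$ for $n=\mathsf{n}(k^d)$, and $|\mathcal{R}_n|=0$ for all other $n\geq2$. Lemmas~\ref{lem:closure}(3) and~\ref{lem:realize} give a network with $m_n(G)\equiv|\mathcal{R}_n|$ for $n\geq2$, and $m_1(G)=1$. Every step of the construction is effective.
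\end{proof}

\section{Graph-dependent measures}
\label{sec:measures}

In this section we turn the congruences of Theorem~\ref{thm:main} into statements about the measure $\mu_G$ and the entropy. All the networks that we obtain have equal bond dimensions and at most three legs per tensor.

\subsection{Complexity of the moments}

A language belongs to $\ModEXP$ if there is a nondeterministic machine, running in time $2^{|x|^{O(1)}}$, such that $x$ is in the language exactly when the number of accepting computations on $x$ is not divisible by $p$. This class contains $\EXP$.

\begin{theorem}
\label{thm:complexity}
Let $p$ be an odd prime.
\begin{enumerate}
\item There is a network $G$ such that the set of integers $n$, written in binary, with $p\nmid m_n(G)$ is $\ModEXP$-complete. In particular, this set is not in $\mathsf{P}$. If $m_n(G)$ can be computed in time polynomial in $n$, then $\ModEXP=\EXP$.
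\item It is undecidable whether a given network satisfies $p\mid m_n(G)$ for all $n\geq2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Computability in time polynomial in $n$ is Wilf's criterion for a counting sequence to have a formula; see \cite[Section 1.2]{Pak18}. The series-parallel recursion meets it by Proposition~\ref{prop:sp}. If every network met it, one could for instance factor $2^k-1$ in time polynomial in $k$. Indeed, the factorization is unique and can be verified in polynomial time, so its bits define a function in $\PP$.
\end{remark}

\begin{proof}
(1) Consider the triples consisting of a nondeterministic machine, an input and a time bound written in binary, for which the number of accepting computations within the bound is not divisible by $p$. They form a $\ModEXP$-complete language. It is defined by a universal machine which runs in time $2^{O(|x|)}$ on the input $x$. If $k$ has binary expansion $1x$, let $f(k)$ be the number of accepting computations of this machine on $x$. Then $f\in\PP$.

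Let $G$ and $d$ be given by Theorem~\ref{thm:main}. The map $x\mapsto\mathsf{n}(k^d)$ is a polynomial-time reduction to the set in the statement. That set belongs to $\ModEXP$ by Remark~\ref{rem:converse}. It is not in $\mathsf{P}$, by the time hierarchy theorem. An algorithm running in time polynomial in $n$ would place it in $\EXP$.

(2) Given a deterministic Turing machine, let $f(k)=1$ if it halts within $k$ steps on the empty input, and $f(k)=0$ otherwise. The network of Theorem~\ref{thm:main} can be computed from the machine, and it has the stated property exactly when the machine never halts.
\end{proof}

\subsection{Differential transcendence}

The next obstruction needs no hypothesis from complexity theory. A power series is \emph{differentially transcendental} over a field $K$ if the series and its derivatives are algebraically independent over $K$. We write $\mathbb{C}\langle z,\omega_1,\dots,\omega_t\rangle$ for the field generated over $\mathbb{C}$ by $z$, the series $\omega_i$ and all their derivatives.

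\begin{lemma}
\label{lem:gaps}
Let $N_1<N_2<\cdots$ be positive integers with $N_{i+1}/N_i\to\infty$, and let $J_1,\dots,J_m$ be disjoint infinite sets of indices. The series $\phi_a=\sum_{i\in J_a}z^{N_i}$ are algebraically independent over $\mathbb{F}_p(z)$.
\end{lemma}

\begin{proof}
Suppose that $\Phi(z,\phi_1,\dots,\phi_m)=0$ for a nonzero $\Phi\in\mathbb{F}_p[z,Y_1,\dots,Y_m]$, chosen to involve as few of the $Y_a$ as possible. We may assume that it involves $Y_1$. Let $\phi^{(i)}$ be the tuple truncated to exponents less than $N_i$. The polynomial $\Phi(z,\phi^{(i)})$ has degree $O(N_{i-1})$ and is divisible by $z^{N_i}$. So it vanishes for large $i$.

For large $i\in J_1$, consider
\begin{equation*}
T\longmapsto\Phi\big(z,\phi_1^{(i)}+T,\phi_2^{(i)},\dots,\phi_m^{(i)}\big).
\end{equation*}
Its coefficients are polynomials in $z$ of degree less than $N_i$, and its value at $T=z^{N_i}$ is $\Phi(z,\phi^{(i+1)})=0$. Hence all its coefficients vanish. Letting $i\to\infty$ in $J_1$, we find that $\Phi(z,Y_1,\phi_2,\dots,\phi_m)=0$ identically in $Y_1$. Any nonzero coefficient of $\Phi$ with respect to $Y_1$ is then a relation involving fewer variables, a contradiction.
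\end{proof}

\begin{theorem}
\label{thm:transcendence}
Let $p$ be an odd prime, $t\geq0$ and $\omega_1,\dots,\omega_t\in\mathbb{C}[[z]]$. There is a network $G$ such that $\mu_G\notin\mathcal{A}_p$ and $\psi_G$ is differentially transcendental over $\mathbb{C}\langle z,\omega_1,\dots,\omega_t\rangle$.
\end{theorem}

\begin{remark}
The Stieltjes transform of $\mu_G$ is $z^{-1}(1+\psi_G(z^{-1}))$, so it satisfies no algebraic differential equation. By Proposition~\ref{prop:sp}, the measure $\mu_G$ cannot be obtained by $\ast$ and $\boxtimes$ from Marchenko-Pastur laws $\pi_1$, or from any other measures in $\mathcal{A}_p$.
\end{remark}

\begin{proof}
Put $M=p^3+p^2$ and $M_0=2p^2+p+1<M$, so that $\mathsf{n}(1+pj)=Mj+M_0$. Let $k_i=1+p(i!+i)$. For $0\leq a\leq Mt$, let $I_a$ be the set of odd positive multiples of $2^a$, and let $f_a\in\PP$ be the indicator function of $\{k_i:i\in I_a\}$. Theorem~\ref{thm:main} gives networks $G_a$ with a common exponent $d$ prime to $p$. With $N_i=(k_i^d-1)/p$, we have
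\begin{equation*}
\eta_a(z)\coloneqq\sum_{j\geq0}m_{Mj+M_0}(G_a)\,z^j\equiv\sum_{i\in I_a}z^{N_i}.
\end{equation*}
Since $N_{i+1}/N_i\to\infty$, Lemma~\ref{lem:gaps} shows that $\eta_a$ is not algebraic modulo $p$. Hence $\mu_{G_a}\notin\mathcal{A}_p$ for every $a$.

We claim that the $\eta_a$ and all their derivatives are algebraically independent over $\mathbb{C}(z)$. Otherwise, with $\vartheta=z\,d/dz$, there is $c\geq1$ such that the series $\binom{\vartheta}{j}\eta_a$, $0\leq j<p^c$, are algebraically dependent. These series have integer coefficients. The coefficients of a polynomial relation between them and $z$ solve a linear system over $\mathbb{Q}$. So there is a relation with coprime integer coefficients, and it remains nontrivial modulo $p$. By Lucas' theorem,
\begin{equation*}
\binom{\vartheta}{j}\eta_a\equiv\sum_{b=0}^{p^c-1}\binom{b}{j}\phi_{a,b},\qquad\text{where}\quad\phi_{a,b}=\sum_{i\in I_a:\ p^c\mid N_i-b}z^{N_i}.
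\end{equation*}
The matrix $\binom{b}{j}$ is unitriangular, so the $\phi_{a,b}$ are algebraically dependent over $\mathbb{F}_p(z)$.

On the other hand, each $\phi_{a,b}$ has infinitely many terms. Indeed, $I_a$ meets every residue class modulo $p^c$ infinitely often, and $p^c$ divides $i!$ for large $i$. Also, $x\mapsto((1+px)^d-1)/p$ permutes the residues modulo $p^c$, because $p\nmid d$. This contradicts Lemma~\ref{lem:gaps} and proves the claim. As $\mathbb{C}(z)$ is algebraic over $\mathbb{C}(z^M)$, the claim also holds for the series $\eta_a(z^M)$.

Suppose now that every $\psi_{G_a}$ is differentially algebraic over $\mathbb{C}\langle z,\omega_1,\dots,\omega_t\rangle$. We have
\begin{equation*}
z^{M_0}\eta_a(z^M)=\frac1M\sum_{\zeta^M=1}\zeta^{-M_0}\psi_{G_a}(\zeta z).
\end{equation*}
So every $\eta_a(z^M)$ is differentially algebraic over the differential field generated by $z$ and the $Mt$ series $\omega_i(\zeta z)$. That field has differential transcendence degree at most $Mt$ over $\mathbb{C}(z)$, and a differentially algebraic extension has the same degree \cite[Chapter II]{Kol73}. This is impossible, since the $Mt+1$ series $\eta_a(z^M)$ are differentially independent.
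\end{proof}

\subsection{Relation to the von Neumann entropy}

Given a network $G$ and $0<r\leq1$, form a new network as follows. Place a Gaussian tensor at the terminal $B$, and join it to a new terminal by one edge of dimension $D'=\lfloor rD^{\mincut(G)}\rfloor$. Let $\tilde\rho$ be the reduced matrix on this edge, and let $\mathsf{H}_1$ be the von Neumann entropy of $\tilde\rho/\Tr\tilde\rho$.

\begin{definition}
The \emph{Page curve} of $G$ is $\Delta_G(r)\coloneqq\lim_{D\to\infty}(\log D'-\E\,\mathsf{H}_1)$.
\end{definition}

\begin{lemma}
\label{lem:page}
The limit exists. Let $F(w)=1+\sum_{j\geq1}c_jw^j$ be the integer series associated with $\psi_G$ by \eqref{eq:F}. Then, for sufficiently small $r$,
\begin{equation}
\label{eq:page}
\Delta_G(r)=\sum_{j\geq1}\frac{(-1)^{j-1}c_j}{j(j+1)}\,r^j .
\end{equation}
\end{lemma}

\begin{proof}
The min-cuts of the new network are those of $G$ and the new edge. Its poset is therefore $P_G$ with a greatest element added. Summing in Theorem~\ref{thm:HN} over the value $\pi$ of that element gives
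\begin{equation}
\label{eq:compound}
\lim_{D\to\infty}\frac1{D'}\E\Tr(D'\tilde\rho)^n=\sum_{\pi\in\NC(n)}\ \prod_{C\in\pi}r^{|C|-1}m_{|C|}(G).
\end{equation}
These limits grow at most exponentially. So the mean spectral distribution of $D'\tilde\rho$ converges, weakly and in moments, to a compactly supported measure $\nu_r$ with free cumulants $r^{n-1}m_n(G)$.

Put $T=\Tr\tilde\rho$. Then
\begin{equation*}
\Tr\big[\tilde\rho\log(D'\tilde\rho)\big]=T(\log D'-\mathsf{H}_1)+T\log T .
\end{equation*}
The moment $\E T^2$ is given by the sum \eqref{eq:wick} for $n=2$, with $\mathrm{id}$ at both terminals. By connectedness, $\E(T-1)^2=O(1/D)$. Since $0\leq\mathsf{H}_1\leq\log D'$, taking expectations gives $\Delta_G(r)=\int x\log x\,d\nu_r(x)$.

Let $\psi_r$ be the moment series of $\nu_r$. The moment-cumulant relation \cite[Lecture 16]{NS06} reads $r\psi_r=\psi_G(rz(1+\psi_r))$. By \eqref{eq:F}, this gives $\psi_r=z(1+\psi_r)F(r\psi_r)$. Lagrange inversion yields, for integers $n\geq1$,
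\begin{equation*}
\int x^n\,d\nu_r=\sum_{j\geq0}Q_j(n)\,r^j,\qquad Q_j(n)=\frac1n\binom{n}{j+1}[w^j]F(w)^n .
\end{equation*}
Each $Q_j$ is a polynomial, because $F(0)=1$.

We check that this identity can be differentiated in $n$. The central moment $b_k(r)=\int(x-1)^k\,d\nu_r$ is the part of the sum \eqref{eq:compound} over partitions of $k$ points without singletons. It is a polynomial in $r$, and $|b_k(r)|\leq(C_0|r|)^{k/2}$ for complex $|r|\leq1$, with $C_0$ depending only on $G$. For small $r>0$ the measure $\nu_r$ is thus supported in $[1/2,3/2]$, and
\begin{equation*}
\int x^y\,d\nu_r=\sum_{k\geq0}\binom{y}{k}b_k(r).
\end{equation*}
The right side is jointly analytic for $y\in\mathbb{C}$ and small $|r|$. Its coefficient of $r^j$ involves only $k\leq2j$, so it is a polynomial in $y$. That polynomial agrees with $Q_j$ at the positive integers, and hence equals $Q_j$. Therefore $\Delta_G(r)=\sum_jQ_j'(1)r^j$.

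Finally, $Q_0=1$. For $j\geq1$, the polynomial $\binom{y}{j+1}$ vanishes at $y=1$ with derivative $(-1)^{j-1}/(j(j+1))$. This gives \eqref{eq:page}.
\end{proof}

For a single edge we have $F=1+w$, and \eqref{eq:page} is Page's correction $r/2$. For a fixed series-parallel graph, \eqref{eq:page} and Proposition~\ref{prop:sp} evaluate the Page curve near $0$ in polynomial time.

\begin{theorem}
\label{thm:page}
Let $p$ be an odd prime.
\begin{enumerate}
\item There is a network $G$ such that the germ of $\Delta_G$ at $r=0$ satisfies no algebraic differential equation.
\item There is a network $G$ with the following property. Suppose that, for some $r_0>0$, an algorithm computes $\Delta_G(r)$ to within $2^{-b}$ for all rational $r\in(0,r_0)$ and all $b$, in time polynomial in $b$ and the bit length of $r$. Then $\ModEXP=\EXP$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $G$ from Theorem~\ref{thm:transcendence}. By \eqref{eq:page},
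\begin{equation*}
F(-r)=1-r\,\big(r\Delta_G(r)\big)''.
\end{equation*}
If $\Delta_G$ were differentially algebraic, so would be $w/F(w)$. The derivatives of an inverse function are rational in those of the function, so its inverse $\psi_G$ would be differentially algebraic as well. This is a contradiction.

(2) Take $G$ from Theorem~\ref{thm:complexity}(1). The series $F$ converges near $0$, so $|c_j|\leq C_1^j$ for a constant $C_1$. Suppose that $c_1,\dots,c_{n-1}$ are known. Subtract their terms from \eqref{eq:page} and multiply by $(-1)^{n-1}n(n+1)r^{-n}$. If $C_1r\leq1/2$, the result differs from the integer $c_n$ by at most $2C_1^{n+1}r$. With $r=2^{-C_2n}$ for a large fixed integer $C_2$, we can therefore recover $c_n$ by rounding, from $O(n^2)$ binary digits of $\Delta_G(r)$. So $c_1,\dots,c_n$ can be computed in time polynomial in $n$. The same then holds for $m_n(G)=\frac1n[w^{n-1}]F(w)^n$, and Theorem~\ref{thm:complexity}(1) applies.
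\end{proof}

Two questions remain. Our cancellations are only modulo $p$, so we have not shown that the exact moment sequence of some network is $\PP$-complete. We also do not know how small a universal network can be. It would be of particular interest to decide whether the same obstructions occur for finite regions of the square lattice or of a hyperbolic tiling.

\appendix

\section{Non-crossing partitions}
\label{app:nc}

This appendix states the standard facts used above; see \cite{Bia97} and \cite[Lectures 9, 18 and 23]{NS06}. A non-crossing partition is identified with the permutation whose cycles are its blocks, each traversed in increasing order. Under this identification,
\begin{equation*}
\NC(n)=\{a\in\mathcal{S}_n:|a|+|a^{-1}\gamma|=n-1\},
\end{equation*}
and $a$ refines $b$ if and only if $|a|+|a^{-1}b|=|b|$. If $a\leq b$, then $a^{-1}b\in\NC(n)$, and the map $x\mapsto a^{-1}x$ followed by restriction to blocks gives lattice isomorphisms
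\begin{equation}
\label{eq:interval}
[a,b]\ \cong\ [0,a^{-1}b]\ \cong\prod_{C\text{ cycle of }a^{-1}b}\NC(|C|).
\end{equation}
For a chain with $j$ elements, the number of order morphisms to $\NC(k)$ and its generating series satisfy \cite{Ede80}
\begin{equation}
\label{eq:fuss}
m_k=\frac1{jk+1}\binom{(j+1)k}{k},\qquad\psi=z(1+\psi)^{j+1}.
\end{equation}

\begin{lemma}[\cite{Bia97}]
\label{lem:aut}
For $q\geq3$, the automorphisms of the lattice $\NC(q)$ are the $2q$ rotations and reflections.
\end{lemma}

\begin{proof}
The atoms are the chords of a $q$-gon. The join of two distinct chords lies above six atoms if they cross, three if they share an endpoint, and two otherwise. An automorphism thus permutes the sides, which are the chords crossing no other chord, and preserves their adjacency. So it agrees on the sides with a unique rotation or reflection. The chord $(ij)$ is the meet of the joins of the sides along the two arcs from $i$ to $j$, and every element is a join of chords. Hence the two maps agree everywhere.
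\end{proof}

\end{document}
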